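# VARIATIONAL INEQUALITIES AND RIGHT BREGMAN FIRMLY NONEXPANSIVE MAPPINGS: WHEN CAN A COMMON SOLUTION BE COMPUTED?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a uniformly convex and uniformly smooth Banach space with duality mapping $J$ of exponent $p$, we ask whether any algorithm can find a common solution of a Lipschitz pseudomonotone variational inequality on a bounded set and the fixed point problem for a right Bregman firmly nonexpansive mapping. In infinite dimensions, every accuracy can be reached with a bounded number of evaluations if and only if $p=2$ and the norm obeys an asymptotic parallelogram law. In a separable space, a strongly convergent algorithm exists if $J$ is piecewise weakly continuous, and this condition becomes necessary once three dimensions are added to the space. For separable infinite-dimensional Lebesgue spaces, such an algorithm exists exactly when $J$ is weakly sequentially continuous. In particular, in $L_r[0,1]$, $r\ne2$, no randomized algorithm converges weakly to a solution with probability at least $2/3$ on every problem, even if the solution is unique.

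**Keywords.** Duality mapping; Oracle complexity; Right Bregman firmly nonexpansive mapping; Strong convergence; Variational inequality.

## 1. Introduction

Let $E$ be a real uniformly convex and uniformly smooth Banach space, let $1<p<\infty$, and let $J:E\to E^*$ be the gradient of $\|\cdot\|^p/p$. Given a closed convex set $C\subset E$ and $F:E\to E^*$, the Variational Inequality Problem (VIP) asks for $u\in C$ with

$$\langle Fu,v-u\rangle\ge0,\quad\forall\,v\in C.\tag{1.1}$$

Its solution set is denoted by $VIP(C,F)$. The extragradient method [1] and the methods that replace $C$ by half-spaces [2, 3, 4] are often combined with a fixed point constraint. Oyewole and Reich [5] proposed such a method for finding a point of

$$\Gamma:=VIP(C,F)\cap\operatorname{Fix}(T)$$

in a $p$-uniformly convex space, where

$$\langle JTx-JTy,Tx-Ty\rangle\le\langle JTx-JTy,x-y\rangle\quad\text{for all }x,y.\tag{1.2}$$

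Mappings that satisfy (1.2) are called *right Bregman firmly nonexpansive* [6], or of type (R) when $p=2$ [7]. The *left* class has $\langle Jx-Jy,Tx-Ty\rangle$ on the right-hand side instead. The two classes agree when $J$ is linear. The analysis in [5] uses properties of the left class, for which $\Gamma$ is convex. Under (1.2), however, it is $J(\operatorname{Fix}(T))$ that is convex. For a continuous pseudomonotone $F$, the problem therefore takes the form

$$\text{find }u\in K\text{ with }Ju\in D,\qquad K\subset E,\ D\subset E^*\text{ closed and convex}.\tag{1.3}$$

Convergent methods are known when all the mappings are of the left kind [8], or all of the right kind [9]. The two kinds of convexity meet in Amari's em algorithm [10], which need not find a global solution. The alternating method of [11] assumes a jointly convex Bregman distance, and the recent scheme of [12] for nonlinearly coupled constraints assumes a convex proximity function. We know of no earlier result that decides whether (1.3) can be solved in general.

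We settle this question as follows. Algorithms may use unlimited computation, but they see $F$ and $T$ only through evaluations. The set $C$ is bounded and $F$ is Lipschitz and pseudomonotone.

1. If $\dim E=\infty$, every accuracy is attainable with a bounded number of evaluations if and only if $p=2$ and the parallelogram law holds in the limit whenever one side is bounded and the other tends weakly to zero (Theorem 3.1).
2. If $E$ is separable and $J$ is piecewise weakly continuous, there is a strongly convergent algorithm. This condition is necessary and sufficient for a convergent algorithm to exist on $\ell_3^3\oplus_pE$ (Theorem 3.2).
3. On a separable infinite-dimensional $L_r(\mu)$, a convergent algorithm exists if and only if $p=r$ and either $r=2$ or $\mu$ is purely atomic (Theorem 3.3).

Thus weak continuity of the duality mapping, a familiar sufficient condition in convergence proofs, is here necessary in Lebesgue spaces for every conceivable method. In particular, the convergence theorem of [5], read with definition (1.2), cannot be repaired by changing the algorithm.

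Our proofs use several classical devices: resisting oracles [13], hiding a point outside a ball [14], selection through countable covers as in [15], and Hurewicz's kernel argument [16].

## 2. Preliminaries

We write $B_E$ for the closed unit ball, $\rightharpoonup$ for weak convergence, and $q=p/(p-1)$. The operator $F$ is *pseudomonotone* if $\langle Fx,y-x\rangle\ge0$ implies $\langle Fy,y-x\rangle\ge0$. In the uniformly convex space $Z=E\oplus_2E^*$ we put

$$\hat x=(x,Jx),\qquad \hat A=\{\hat x:x\in A\}.$$

**Proposition 2.1** ([17, 18]). *The mapping $J$ is a bijection, $J(tx)=t^{p-1}Jx$ for $t>0$, and $J^{-1}$ is the gradient of $\|\cdot\|^q/q$ on $E^*$. On bounded sets, $J$ and $J^{-1}$ are uniformly continuous and uniformly monotone, and every power greater than one of a uniformly convex norm is a uniformly convex function. In particular, for bounded sequences,*

$$\tfrac1p\|x_n\|^p+\tfrac1q\|y_n\|^q-\langle y_n,x_n\rangle\to0\quad\Longrightarrow\quad\|Jx_n-y_n\|\to0.\tag{2.1}$$

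We also use the Eberlein–Šmulian theorem in the following form: in a reflexive space, each point in the weak closure of a bounded set is the weak limit of a sequence from that set.

The next lemma is Bruck's convex approximation property, with the coefficients rounded to dyadic numbers.

**Lemma 2.1** ([19]). *For each $\gamma>0$ there is $k\ge1$ such that, for every $A\subset2B_Z$, each point of $\overline{\operatorname{conv}}A$ lies within $\gamma$ of the average of $2^k$ points of $A$, repetitions allowed.*

The first identity below is well known [20].

**Lemma 2.2.** *Suppose that $J$ and $J^{-1}$ are weakly sequentially continuous. Let $x\in E$, $y\in E^*$, $v_n\rightharpoonup0$ in $E$ and $w_n\rightharpoonup0$ in $E^*$. Then*

$$\|x+v_n\|^p-\|v_n\|^p\to\|x\|^p,\qquad\|y+w_n\|^q-\|w_n\|^q\to\|y\|^q,$$

*and $\|J(x+v_n)-Jx-Jv_n\|\to0$.*

*Proof.* The first difference equals $p\int_0^1\langle J(tx+v_n),x\rangle\,dt$, which tends to $\|x\|^p$ by dominated convergence. The second is treated in the same way. Hence each of

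$$\|x+v_n\|^p,\qquad\|Jx+Jv_n\|^q,\qquad\langle Jx+Jv_n,x+v_n\rangle$$

equals $\|x\|^p+\|v_n\|^p+o(1)$. Apply (2.1). □

Let $g:E^*\to[0,\infty]$ be convex and lower semicontinuous, with a zero. Define $T_g:E\to E$ by letting $JT_gx$ be the unique minimizer of $g(y)+\|y\|^q/q-\langle y,x\rangle$. This conjugate resolvent [6] is characterized by

$$x-T_gx\in\partial g(JT_gx).\tag{2.2}$$

Monotonicity of $\partial g$ gives (1.2), and $\operatorname{Fix}(T_g)=J^{-1}(\{g=0\})$. When $g$ is the indicator function of a closed convex set $D$, we write $T_D$.

We shall build convex functions one cut at a time. Let $\theta(s)=\int_0^s\min\{1,\max\{t,0\}\}\,dt$. To *impose* a continuous affine function $\psi$ on $f$ means to replace $f$ by

$$f+\kappa\,\theta(\psi-f),\qquad0<\kappa\le1.\tag{2.3}$$

This leaves $f$ unchanged wherever $\psi\le f$.

**Lemma 2.3.** *Start from $0$ and impose $\psi_1,\psi_2,\dots$ in turn. Each $\kappa$ can be chosen, without knowledge of later cuts, so that all the resulting functions and their limit $f$ are nonnegative and convex, with derivatives that are $1$-Lipschitz and bounded by $1$. The derivatives converge uniformly, and $\{f=0\}=\bigcap_k\{\psi_k\le0\}$.*

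*Proof.* The function $(s,t)\mapsto s+\kappa\theta(t-s)$ is convex and nondecreasing in $s$, so (2.3) preserves convexity. By induction, the derivative $\kappa\theta'(\psi-f)(\psi'-f')$ of each increment is bounded and Lipschitz. At step $k$, choose $\kappa$ so that this bound, this Lipschitz constant, and the value of the increment at $0$ are all at most $2^{-k}$. Finally, (2.3) vanishes exactly where $f=0$ and $\psi\le0$. □

## 3. Main Results

A *problem* is a triple $(C,F,T)$ satisfying the following conditions. The numerical bounds in them are normalizations.

**Assumption 3.1.**

(A1) $C\subset B_E$ is nonempty, closed and convex.

(A2) $F:E\to E^*$ is pseudomonotone and $1$-Lipschitz, and $\|Fx\|\le1$ on $C$.

(A3) $T:E\to E$ satisfies (1.2).

(A4) $\Gamma\neq\emptyset$.

**Definition 3.1.** An *algorithm* knows $E$, $p$ and $C$. At step $n$ it queries a point $z_n\in E$, receives $Fz_n$ and $Tz_n$, and outputs a point $x_n$. Queries and outputs may depend arbitrarily on the answers received so far. In a *randomized* algorithm they also depend, measurably, on a random seed. A point $x\in C$ is an *$\varepsilon$-solution* if

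$$\max_{v\in C}\langle Fx,x-v\rangle\le\varepsilon\quad\text{and}\quad\|x-Tx\|\le\varepsilon.$$

Both of our algorithms use the following routine, which we call the *$\varepsilon$-test at $x$*.

**Lemma 3.1.** *For each $\varepsilon\in(0,1]$ there is $\eta=\eta(\varepsilon)>0$ with the following property. Given $x\in C$, at most two queries either certify that $x$ is an $\varepsilon$-solution or produce $\phi\in Z^*$, $\|\phi\|\le1$, such that*

$$\phi(\hat x-\hat u)\ge\eta,\quad\forall\,u\in\Gamma.\tag{3.1}$$

*Proof.* Suppose that $\langle Fx,x-v\rangle>\varepsilon$ for some $v\in C$, and put $x'=x+\frac\varepsilon8(v-x)$. Then $\langle Fx',x-v\rangle\ge\varepsilon/2$, so $\langle Fx',x-x'\rangle\ge\varepsilon^2/16$. Pseudomonotonicity gives $\langle Fx',x'-u\rangle\ge0$. Thus $\langle Fx',x-u\rangle\ge\varepsilon^2/16$.

Suppose instead that $\|x-Tx\|>\varepsilon$, and put $e=(x-Tx)/\|x-Tx\|$. By (1.2), $\langle JTx-Ju,e\rangle\ge0$. Since $J$ is monotone,

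$$\langle Jx-Ju,e\rangle\ge\langle Jx-JTx,e\rangle\ge\langle Jx-J(x-\varepsilon e),e\rangle.$$

By Proposition 2.1, the last term has a positive lower bound independent of $x$ and $e$. □

### 3.1. A bounded number of evaluations

**Algorithm 3.1.** Cutting planes on convex pieces

**Initialization:** Take $\varepsilon\in(0,1]$ and finitely many convex sets $U_i\subset C$ that cover $C$, such that every point of $\overline{\operatorname{conv}}\,\hat U_i$ is within $\eta/2$ of a point of $\hat U_i$.

**Iterative step:** For each $i$, set $S=\overline{\operatorname{conv}}\,\hat U_i$ and repeat the following while $S\ne\emptyset$.

- **Step 1:** Let $\zeta$ be the point of least norm in $S$. Choose $x\in U_i$ with $\|\hat x-\zeta\|\le\eta/2$, and run the $\varepsilon$-test at $x$.
- **Step 2:** If the test produces $\phi$, replace $S$ by $\{\zeta'\in S:\phi(\hat x-\zeta')\ge\eta\}$.

**Stopping criterion:** Stop when a test certifies an $\varepsilon$-solution.

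For the lower bounds we only need *projection problems*. These are the problems in which $F=0$, $C$ is the intersection of $B_E$ with a half-space, and $T=T_D$.

**Lemma 3.2.** *Let $\delta>0$. Choose $\rho\in(0,1]$ so that $\|J^{-1}y-J^{-1}y'\|\le\delta/4$ whenever $y\in B_{E^*}$ and $\|y-y'\|\le\rho$. Suppose that $y\in B_{E^*}$ and a finitely valued random vector $z\in B_E$ satisfy*

$$\|\mathbb Ez-J^{-1}y\|\ge\delta,\qquad\sup_{\|v\|\le1}\mathbb P\big(\langle Jz-y,v\rangle>\rho\big)\le\omega.$$

*If a randomized algorithm finds a $\delta/5$-solution of every projection problem with $N$ queries and probability at least $2/3$, then $(N+1)\omega\ge\delta/6$.*

*Proof.* Put $w=J^{-1}y$, and choose a unit functional $\ell$ with $\ell(\mathbb Ez-w)\ge\delta$. Let

$$C=\{x\in B_E:\ell(x-w)\ge\delta/2\}.$$

Since $\ell(z-w)\le2$, we have $\mathbb P(z\in C)\ge\delta/4$. Let

$$D_0=y+\rho B_{E^*},\qquad D_z=\operatorname{conv}(D_0\cup\{Jz\}).$$

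Whenever $z\in C$, the triple $(C,0,T_{D_z})$ is a problem, because $z$ solves it.

Fix $x\in E$ and put $v=x-T_{D_0}x$. By (2.2), $v$ is normal to $D_0$ at $JT_{D_0}x$, so $\langle JT_{D_0}x-y,v\rangle=\rho\|v\|$. If $\langle Jz-y,v\rangle\le\rho\|v\|$, then $v$ is also normal to $D_z$ there, and hence $T_{D_z}x=T_{D_0}x$. The two mappings thus differ at $x$ with probability at most $\omega$.

Run the algorithm with $T_{D_0}$, independently of $z$. Except with probability $(N+1)\omega$, the mappings $T_{D_0}$ and $T_{D_z}$ agree at all the queries and at the output. In that event the algorithm fails on $(C,0,T_{D_z})$, because $\|x-T_{D_0}x\|\ge\delta/4$ for all $x\in C$. Therefore $\frac23\cdot\frac\delta4\le(N+1)\omega$. □

**Theorem 3.1.** *Let $E$ be uniformly convex and uniformly smooth. The following are equivalent.*

(i) *For each $\varepsilon>0$ there are $N$ and a deterministic algorithm that finds an $\varepsilon$-solution of every problem with at most $N$ queries.*

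(ii) *For each $\varepsilon>0$ there are $N$ and a randomized algorithm that finds an $\varepsilon$-solution of every projection problem with at most $N$ queries and probability at least $2/3$.*

(iii) *Either $\dim E<\infty$, or $p=2$ and*

$$\|x_n+v_n\|^2+\|x_n-v_n\|^2-2\|x_n\|^2-2\|v_n\|^2\to0\tag{3.2}$$

*whenever $\{x_n\}$ is bounded and $v_n\rightharpoonup0$.*

*Proof.* We first show that (iii) is equivalent to

$$\|J(x_n+v_n)+J(x_n-v_n)-2Jx_n\|\to0\quad\text{for all bounded }\{x_n\}\text{ and }v_n\rightharpoonup0.\tag{3.3}$$

Both conditions hold in finite dimensions, so let $\dim E=\infty$. Put

$$Q_n(x)=\|x+v_n\|^p+\|x-v_n\|^p-2\|x\|^p-2\|v_n\|^p.$$

Then $Q_n(0)=0$, and the derivatives $Q_n'$ have a common modulus of continuity on each bounded set. Hence $Q_n\to0$ uniformly on bounded sets if and only if $Q_n'$ does, and the latter is (3.3). Taking a normalized weakly null sequence and $x=v_n$ shows that this convergence forces $2^p=4$. The equivalence follows.

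*(iii) ⇒ (i).* We may assume $\varepsilon\le1$. Take $k$ from Lemma 2.1 for $\gamma=\eta/4$. By (3.3) and the Eberlein–Šmulian theorem, there is a convex symmetric weakly open neighborhood $W$ of $0$ such that

$$\left\|\frac{Ja+Jb}2-J\Big(\frac{a+b}2\Big)\right\|\le\frac\eta{4k}\qquad(a,b\in B_E,\ a-b\in W).$$

Cover $B_E$ by finitely many translates of $W/2$, and let $U_i$ be their intersections with $C$. Their number does not depend on $C$. Applying the last inequality on $k$ successive levels shows that the average of $2^k$ points of $\hat U_i$ is within $\eta/4$ of a point of $\hat U_i$. Thus the $U_i$ are admissible in Algorithm 3.1.

Two successive least-norm points $\zeta,\zeta'$ satisfy $\|\zeta-\zeta'\|\ge\eta/2$ and $\|(\zeta+\zeta')/2\|\ge\|\zeta\|$. By uniform convexity, $\|\zeta'\|^2\ge\|\zeta\|^2+c$ for some $c=c(\eta)>0$. All these squared norms are at most $2$, so each piece takes at most $1+2/c$ tests. If $U_i$ contains a point $u\in\Gamma$, then $\hat u$ is never removed from $S$, by (3.1). Hence some test certifies an $\varepsilon$-solution.

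*(i) ⇒ (ii)* is immediate.

*(ii) ⇒ (iii).* Lemma 3.2, Markov's inequality and homogeneity give the following implication, for uniformly bounded, finitely valued random vectors $z_k$ and bounded $y_k\in E^*$:

$$\sup_{\|v\|\le1}\mathbb E|\langle Jz_k-y_k,v\rangle|\to0\quad\Longrightarrow\quad\|\mathbb Ez_k-J^{-1}y_k\|\to0.\tag{3.4}$$

*Step 1: $J$ and $J^{-1}$ are weakly sequentially continuous.* By reflexivity, it suffices to show that $a_n\rightharpoonup a$ and $Ja_n\rightharpoonup y$ imply $y=Ja$. Put $w_n=Ja_n-y$ and $b=\sup_n\|w_n\|$. For $s\in E^*\setminus\{0\}$, let $s^*\in E$ be the unit vector that norms $s$. Pass to a subsequence such that $|\langle w_{k+1},s^*\rangle|\le1/k$ for every nonzero sum $s=\sum_{j\le k}\pm w_j$. Let $M_k$ be the largest norm of a sum $\sum_{j\le k}\pm w_j$.

Given $\gamma>0$, uniform smoothness of $E^*$ provides $R$ such that

$$\|s+w\|\le\|s\|+\langle w,s^*\rangle+\gamma\qquad(\|s\|\ge R,\ \|w\|\le b).$$

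Hence $M_{k+1}\le\max\{R+b,\ M_k+1/k+\gamma\}$. Since $\gamma$ is arbitrary, $M_k/k\to0$.

Let $z_k=a_j$, with $j$ uniform in $\{1,\dots,k\}$, and let $y_k=y$. The supremum in (3.4) equals $M_k/k$, so $\mathbb Ez_k\to J^{-1}y$. Also $\mathbb Ez_k\rightharpoonup a$, and thus $y=Ja$.

*Step 2: weakly null sequences.* Let $a_n\rightharpoonup0$ and $b_n\rightharpoonup0$, and put

$$m_n=\frac{a_n+b_n}2,\qquad h_n=\frac{Ja_n+Jb_n}2-Jm_n,\qquad d_n=\frac{Ja_n-Jb_n}2.$$

We claim that $\|h_n\|\to0$. Otherwise we may assume that $\|h_n\|\ge\gamma>0$ for all $n$.

All these sequences are weakly null by Step 1. Using Lemma 2.2, choose a subsequence inductively, with errors at most $2^{-j}$ at the $j$th choice. Only finitely many partial sums are involved in each choice. We obtain, uniformly in $k$,

$$J\Big(\sum_{j\le k}c_j\Big)=\sum_{j\le k}Jc_j+O(1),$$

$$\Big\|\sum_{j\le k}c_j\Big\|^p=\sum_{j\le k}\|c_j\|^p+O(1),\qquad\Big\|\sum_{j\le k}c_j^*\Big\|^q=\sum_{j\le k}\|c_j^*\|^q+O(1)$$

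for all choices $c_j\in\{a_j,b_j,m_j\}$ and $c_j^*\in\{h_j,d_j,-d_j\}$.

Let $\sigma_j$ be independent symmetric signs, and set

$$z_k=k^{-1/p}\sum_{j\le k}\Big(m_j+\sigma_j\frac{a_j-b_j}2\Big),\qquad y_k=k^{-1/q}\sum_{j\le k}\frac{Ja_j+Jb_j}2.$$

These are uniformly bounded, and

$$Jz_k-y_k=k^{-1/q}\sum_{j\le k}\sigma_jd_j+o(1),\qquad\|y_k-J(\mathbb Ez_k)\|\ge\gamma-o(1).\tag{3.5}$$

For $\|v\|\le1$ we have

$$\sum_{j\le k}|\langle d_j,v\rangle|\le\max_\pm\Big\|\sum_{j\le k}\pm d_j\Big\|=O(k^{1/q}).$$

The $d_j$ are bounded, so also $\sum_{j\le k}\langle d_j,v\rangle^2=O(k^{1/q})$. By the first relation in (3.5) and the Cauchy–Schwarz inequality, the supremum in (3.4) tends to zero. Then (3.4) and the uniform continuity of $J$ on bounded sets contradict the second relation in (3.5).

*Step 3.* It suffices to verify (3.3) along subsequences with $x_n=x+w_n$ and $w_n\rightharpoonup0$. By Lemma 2.2, the vector in (3.3) equals

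$$J(w_n+v_n)+J(w_n-v_n)-2Jw_n+o(1),$$

which tends to zero by Step 2. □

### 3.2. Convergent algorithms

In this subsection $E$ is separable. Call a set $A\subset E$ *good* if it is weakly compact and $J|_A$ is weak-to-weak continuous. We say that $J$ is *piecewise weakly continuous* if $E$ is a countable union of good sets. This holds when $J$ is weakly sequentially continuous, since closed balls are weakly compact and weakly metrizable.

**Algorithm 3.2.** Successive selection

**Initialization:** For each $k$, cover $E$ by good sets $A_{k,1},A_{k,2},\dots$ of diameter at most $1/k$. Enumerate the pairs $(x,1/m)$, where $m\in\mathbb N$ and $x$ runs through a countable dense subset of $C$.

**Iterative step:**

- **Step 1:** For the $n$th pair $(x,\varepsilon)$, run the $\varepsilon$-test at $x$. Let $W_n$ be the set of $u\in C$ that satisfy all the inequalities (3.1) obtained so far.
- **Step 2:** For $k=1,\dots,n$ in turn, let $i_k$ be the least index such that $W_n\cap A_{1,i_1}\cap\dots\cap A_{k,i_k}\neq\emptyset$. Output a point $x_n$ of the last intersection.

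**Lemma 3.3.** *If $J$ is piecewise weakly continuous, then on every problem Algorithm 3.2 converges strongly to a point of $\Gamma$.*

*Proof.* The covers exist: intersect the given good sets with small closed balls centered at the points of a countable dense set.

Clearly $\Gamma\subset W_n$. We show that $\bigcap_nW_n=\Gamma$. First note that a limit $u$ of $\varepsilon_j$-solutions $v_j$, with $\varepsilon_j\to0$, lies in $\Gamma$. Indeed, (1.1) follows by continuity. Also, passing to the limit in

$$\langle JTv_j-JTu,(v_j-Tv_j)-(u-Tu)\rangle\ge0$$

gives $\langle Ju-JTu,u-Tu\rangle\le0$, so $Tu=u$. Consequently, each $u\in C\setminus\Gamma$ has a neighborhood without $1/m$-solutions, for some $m$. The $1/m$-test at a point $x$ of that neighborhood with $\|\hat x-\hat u\|<\eta(1/m)$ excludes $u$.

Let $i_k^*$ be the indices that Step 2 gives with $\Gamma$ in place of $W_n$. The sets $W_n\cap A_{k,i}$ are weakly compact and decrease with $n$. Hence a finite intersection of sets $A_{k,i}$ that misses $\Gamma$ also misses $W_n$ for large $n$. By induction on $k$, we get $i_k=i_k^*$ for all large $n$. Thus $x_n$ converges to the unique point of $\Gamma\cap\bigcap_kA_{k,i_k^*}$. □

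We turn to the converse. Call a problem *special* if $\Gamma$ is a single point, $C=B_E$, $F=f'$ and $T=T_g$, with $f$ on $E$ and $g$ on $E^*$ as in Lemma 2.3. We say that $E$ is *resistant* if no randomized algorithm converges weakly to the solution of every special problem with probability at least $2/3$.

For points $\xi_j=(x_j,y_j)\in Z$, put

$$\Gamma[\xi_1,\dots,\xi_k]=\big\{z\in\operatorname{conv}\{x_1,\dots,x_k\}:Jz\in\operatorname{conv}\{y_1,\dots,y_k\}\big\}.$$

The next lemma draws an algorithm toward a decoy $b_m$ infinitely often, while the true solution is constructed elsewhere.

**Lemma 3.4.** *Let $P\subset E$ be nonempty, closed and bounded, and let $\hat b_m\rightharpoonup\beta$ in $Z$. Suppose that:*

(H1) *There are $\ell,\pi\in E^*$ and $\ell'\in E$ such that $\ell(z)=\langle Jz,\ell'\rangle=1$ on $P\cup\{b_m:m\ge1\}$, while $\pi=0$ on $P$ and $\pi(b_m)=1$ for all $m$.*

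(H2) *$\Gamma[\hat a,\beta]=\{a\}$ for every $a\in P$.*

(H3) *For every nonempty relatively open $O\subset P$, the weak closure of $\hat O$ contains a point $\xi$ with $\Gamma[\xi,\beta,\hat b_m]=\{b_m\}$ for all $m$.*

*Then $E$ is resistant.*

*Proof.* By homogeneity we may assume that $P$ and all the $b_m$ lie in $\frac12B_E$. Suppose that some algorithm succeeds on every special problem with probability at least $2/3$.

A *target* is a triple $\mathcal T=(\xi,\beta,\hat b_m)$ as in (H3). Let $K_{\mathcal T}$ and $D_{\mathcal T}$ be the convex hulls of its first and second components. For a closed interval $I\subset[1,2]$, put

$$K=\bigcup_{t\in I}tK_{\mathcal T},\qquad D=\bigcup_{t\in I}t^{p-1}D_{\mathcal T}.$$

These sets are compact and convex. By (H1), disjoint intervals give disjoint sets $K$ and disjoint sets $D$.

Fix dense sequences $\{\psi_j\}$ and $\{\chi_j\}$ in the spaces of continuous affine functions on $E$ and on $E^*$. Starting from $f_0=0$ and $g_0=0$, we impose positive multiples of these functions, as in Lemma 2.3. We maintain a target and a nondegenerate interval such that

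$$\text{every cut imposed so far is negative on }K,\text{ respectively on }D.\tag{3.6}$$

None of our choices depends on the value of the random seed.

*Answering the $n$th query.* The earlier answers determine the random query $z_n$. Put $\delta_n=2^{-n}/10$, and proceed as follows.

(a) Replace $I$ by a nondegenerate closed subinterval of length at most $1/n$ for which
$$\mathbb P(z_n\in K\text{ or }Jz_n\in D)<\delta_n.$$
Among sufficiently many disjoint subintervals, one has this property.

(b) Impose all those $\psi_j$ and $\chi_j$, $j\le j_n$, that are negative on $K$ and on $D$, respectively. Call the results $f_n$ and $g_n$. Choose $j_n\ge n$ so large that
$$\mathbb P\big(f_n(z_n)>0,\ g_n(Jz_n)>0\big)>1-\delta_n.$$
This is possible because, at each point outside $K$, some $\psi_j$ that is negative on $K$ is positive, and likewise for $D$.

(c) Answer with $f_n'(z_n)$ and $T_{g_n}z_n$, and put $y_n=JT_{g_n}z_n$. If $g_n(y_n)=0$, then $g_n'(y_n)=0$ and $y_n=Jz_n$ by (2.2). We can therefore choose $\tau_n>0$ so that the event
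$$G_n=\big\{f_n(z_n)>\tau_n(1+\|z_n\|),\ \ g_n(y_n)>\tau_n(1+\|y_n\|)\big\}$$
has probability greater than $1-\delta_n$. Before it is imposed, every later cut is scaled so that it is everywhere at most $\tau_n(1+\|\cdot\|)$.

We call the run produced by these answers the *recorded run*.

*Limits of the construction.* Suppose that the construction continues forever, and that the three entries of the target converge weakly to those of a triple $\mathcal T_\infty$. The intervals shrink to a point $t$. Let $f$ and $g$ be the limit functions.

By (3.6), every cut imposed on $E$ is nonpositive on $tK_{\mathcal T_\infty}$. Conversely, a function $\psi_j$ that is negative on this set is negative on the current $K$ at all late steps, and is therefore imposed. The same holds on $E^*$. Thus

$$\{f=0\}=tK_{\mathcal T_\infty}\subset B_E,\qquad\{g=0\}=t^{p-1}D_{\mathcal T_\infty}.$$

Since $VIP(B_E,f')=\{f=0\}$, the solution set of $(B_E,f',T_g)$ is $t\,\Gamma[\mathcal T_\infty]$.

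By the scaling in (c), $f=f_n$ on the open set $\{f_n>\tau_n(1+\|\cdot\|)\}$, and similarly for $g$. On $G_n$ we therefore have $f'(z_n)=f_n'(z_n)$ and, by (2.2), $T_gz_n=T_{g_n}z_n$. So with probability at least $9/10$, the recorded run is the actual run on $(B_E,f',T_g)$. If $\Gamma[\mathcal T_\infty]=\{u\}$, this problem is special, and the recorded outputs satisfy

$$\mathbb P\big(\pi(x_n)\to t\pi(u)\big)\ge\tfrac23-\tfrac1{10}>\tfrac12.\tag{3.7}$$

*Phases.* Begin with $I=[1,2]$, $O_1=P$ and $m_1=1$. In phase $k$, use the target $(\xi_k,\beta,\hat b_{m_k})$, where (H3) supplies $\xi_k$ for $O_k$. If this phase continued forever, (3.7) would hold with $u=b_{m_k}$, and then $t\pi(u)\ge1$. Hence there is a step $n$ in the phase at which

$$\mathbb P\big(\pi(x_n)>\tfrac12\big)>\tfrac12.\tag{3.8}$$

End the phase there.

Let $V$ be the set of $(x,y)\in Z$ such that all the cuts imposed so far are negative at $tx$, respectively at $t^{p-1}y$, for every $t\in I$. Only the endpoints of $I$ matter, so $V$ is weakly open. It contains $\xi_k$ and $\beta$. Hence it contains $\hat a$ for some $a\in O_k$, and $\hat b_{m_{k+1}}$ for some $m_{k+1}>m_k$.

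Choose a closed ball about $\hat a$, of radius at most $1/k$, inside $V$. Let $O_{k+1}\subset O_k$ be a relatively open neighborhood of $a$ such that $\hat O_{k+1}$ lies in this ball. The ball is weakly closed, so $\xi_{k+1}\in V$. Thus the new target satisfies (3.6).

The closures of the $O_k$ shrink to a point $a_\infty\in P$. Moreover, $\xi_k\to\hat a_\infty$ and $\hat b_{m_k}\rightharpoonup\beta$. The limit triple is therefore $(\hat a_\infty,\beta,\beta)$. By (H2), (3.7) holds with $u=a_\infty$, for which $\pi(u)=0$. This contradicts the fact that (3.8) holds for infinitely many $n$. □

**Lemma 3.5.** *Let $E=X\oplus_pY$, where $X$ is a separable $L_r$-space of dimension at least $3$, with $1<r<\infty$ and $r\ne2$. Suppose that $Y$ is separable, uniformly convex and uniformly smooth, and that its duality mapping $J_Y$ of exponent $p$ is not piecewise weakly continuous. Then $E$ is resistant.*

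*Proof.* Call a subset of $Y$ *small* if countably many good sets cover it. By homogeneity, $B_Y$ is not small. Remove from $B_Y$ all its small relatively open subsets. By separability their union is small, so the remaining closed set $P'$ is nonempty. For the same reason, no nonempty relatively open $O\subset P'$ is small.

For each such $O$, the weak closure of $\hat O$ contains a point outside the graph of $J_Y$. Otherwise, the projection of this closure to $Y$ would be a weakly compact set on which $J_Y$ has a weakly compact graph, that is, a good set containing $O$.

In particular, there are $c_m\in Y$ with $\hat c_m\rightharpoonup\beta'=(x',y')$ and $y'\ne J_Yx'$. The set $\Gamma[\beta',\hat c_m]$ is a nonempty compact subset of the segment $[x',c_m]$. Replace $c_m$ by the point of this set nearest to $x'$. Both components of $\hat c_m$ move along segments toward those of $\beta'$, so weak convergence is preserved. Now $\Gamma[\beta',\hat c_m]=\{c_m\}$.

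Take disjointly supported unit vectors $e_1,e_2,e_3\in X$, with norming functionals $e_i^*$, and put

$$P=\{e_1+e_3\}\times P',\qquad b_m=(e_2+e_3,c_m).$$

Since $J=J_X\oplus J_Y$, the weak limit $\beta$ of $\hat b_m$ exists and lies outside the graph of $J$. Condition (H1) holds with $\ell=e_3^*$, $\ell'=2^{1-p/r}e_3$ and $\pi=e_2^*$.

Let $\xi$ belong to the weak closure of $\hat P$, and let $z\in\Gamma[\xi,\beta,\hat b_m]$. Denote by $s$ and $s'$ the weights of $\xi$ in the convex combinations that give $z$ and $Jz$. The $X$-component of $z$ is $se_1+(1-s)e_2+e_3$. Its image under $J_X$ is a positive multiple of

$$s^{r-1}e_1^*+(1-s)^{r-1}e_2^*+e_3^*.$$

Hence $s'=s^{r-1}$ and $1-s'=(1-s)^{r-1}$. Since $r\neq2$, this forces $s=s'\in\{0,1\}$. Therefore

$$\Gamma[\xi,\beta,\hat b_m]=\Gamma[\xi]\cup\{b_m\},\qquad\text{and likewise}\qquad\Gamma[\xi,\beta]=\Gamma[\xi].$$

Taking $\xi=\hat a$ gives (H2), and taking $\xi$ outside the graph gives (H3). Apply Lemma 3.4. □

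**Theorem 3.2.** *Let $E$ be separable, uniformly convex and uniformly smooth. The following are equivalent.*

(i) *$J$ is piecewise weakly continuous.*

(ii) *For every smooth, strictly convex, finite-dimensional $X$, including $X=\{0\}$, some deterministic algorithm converges strongly to a solution of every problem in $X\oplus_pE$.*

(iii) *Some randomized algorithm converges weakly, with probability at least $2/3$, to the solution of every special problem in $\ell_3^3\oplus_pE$.*

*Proof.* The product of a closed ball of $X$ and a good subset of $E$ is good, so Lemma 3.3 gives (i) ⇒ (ii). The implication (ii) ⇒ (iii) is immediate, and (iii) ⇒ (i) follows from Lemma 3.5. □

For Lebesgue spaces, no extra dimensions are needed.

**Theorem 3.3.** *Let $E=L_r(\mu)$ be separable and infinite-dimensional, where $\mu$ is $\sigma$-finite and $1<p,r<\infty$.*

(a) *If $p=r=2$, there is a strongly convergent algorithm, and the conditions of Theorem 3.1 hold.*

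(b) *If $p=r\ne2$ and $\mu$ is purely atomic, there is a strongly convergent algorithm, but the conditions of Theorem 3.1 fail.*

(c) *In every other case, $E$ is resistant and the conditions of Theorem 3.1 fail.*

*Consequently, an algorithm that converges strongly to a solution of every problem exists if and only if $J$ is weakly sequentially continuous.*

*Proof.* Here $Jz=\|z\|^{p-r}|z|^{r-2}z$. Fix disjointly supported unit vectors $e_1,e_2,\dots$, with norming functionals $e_j^*$. For $x_n=e_{2n}$ and $v_n=e_{2n+1}$, condition (3.2) forces $r=2$. So the conditions of Theorem 3.1 hold exactly when $p=r=2$.

In case (a), $J$ is linear. In case (b), it acts coordinatewise, and weak convergence of bounded sequences is coordinatewise convergence. In both cases $J$ is weakly sequentially continuous, and Lemma 3.3 applies. Two cases remain.

*Case 1: $p=r\neq2$ and $\mu$ is not purely atomic.* Choose a nonatomic set $A$ of finite positive measure whose complement also has a nonatomic part. Then $E=L_p(A^c)\oplus_pL_p(A)$.

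If countably many good sets covered $L_p(A)$, then by Baire's theorem one of them would contain a ball about some $a\ne0$. Let $\sigma_n$ be Rademacher functions on $A$. For small $\delta>0$, the functions $(1+\delta\sigma_n)a$ lie in that ball and converge weakly to $a$. But

$$J\big((1+\delta\sigma_n)a\big)\rightharpoonup\frac{(1+\delta)^{p-1}+(1-\delta)^{p-1}}2\,Ja\ne Ja.$$

(This use of oscillation goes back to Opial [21].) So no such cover exists, and Lemma 3.5 applies.

*Case 2: $p\ne r$.* Let $S$ be the unit sphere of $\overline{\operatorname{span}}\{e_j:j\ge4\}$, and put

$$P=e_1+e_3+S,\qquad b_m=e_2+e_3+e_{m+3}.$$

All these vectors have norm $R=3^{1/r}$. We have $\hat b_m\rightharpoonup\beta=(e_2+e_3,\ R^{p-r}(e_2^*+e_3^*))$, and (H1) holds with $\ell=e_3^*$, $\ell'=R^{r-p}e_3$ and $\pi=e_2^*$.

Let $\xi$ lie in the weak closure of $\hat P$. Every $z$ in $\Gamma[\xi,\beta]$ or in $\Gamma[\xi,\beta,\hat b_m]$ has $e_3$-coefficient $1$. Hence

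$$\|z\|^{p-r}=\langle Jz,e_3\rangle=R^{p-r},$$

and $\|z\|=R$. The first components of the listed points have norm at most $R$. By strict convexity, $z$ is one of those of norm exactly $R$. Since $\|e_2+e_3\|<R$, this proves (H2).

Let $O\subset P$ be relatively open, with $e_1+e_3+v\in O$. For small $\delta>0$, the vectors

$$e_1+e_3+\frac{v+\delta e_n}{\|v+\delta e_n\|},\qquad n\ge4,$$

belong to $O$. They converge weakly to $e_1+e_3+(1+\delta^r)^{-1/r}v$, whose norm is less than $R$. Along a subsequence their images under $J$ also converge weakly, and the resulting limit $\xi$ satisfies (H3). Lemma 3.4 applies.

Finally, Lemma 3.3 shows that $J$ is not weakly sequentially continuous in case (c). This gives the last assertion. □

**Remark 3.1.** In Lemma 3.4 the zero set of $f$ lies in $B_E$, so the solution sets do not change if we take $C=E$. Also, $f'$ is a uniform limit of continuous functions of finitely many linear functionals, and is therefore weakly sequentially continuous. The hard problems thus satisfy Assumption 3.1 of [5]. Hence [5, Theorem 3.1] fails for the class (1.2) in $L_p[0,1]$, $p>2$, and it would fail for any other algorithm. This conclusion does not concern the left class.

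## 4. Examples

**Example 4.1.** Let $E=\ell_p^d$ with $p\ne2$. For each sufficiently small fixed $\varepsilon$, the optimal number of queries is $2^{\Theta(d)}$, with or without randomization.

For the upper bound, run the $\varepsilon$-test at every point of a $\gamma$-net of $C$. Choose $\gamma$, independently of $d$, so that $\|x-u\|\le\gamma$ implies $\|\hat x-\hat u\|<\eta$ on $B_E$. By (3.1), some test certifies an $\varepsilon$-solution. The net needs at most $(1+2/\gamma)^d$ points.

For the lower bound, let $\sigma$ be uniform in $\{0,1\}^d$, and put $z=d^{-1/p}\sigma$ and $y=\frac12d^{-1/q}(1,\dots,1)$. Then

$$\|\mathbb Ez-J^{-1}y\|=\big|\tfrac12-2^{1-q}\big|=:\delta>0.$$

The radius $\rho$ in Lemma 3.2 can be taken independent of $d$. For $\|v\|\le1$ and $w=d^{1/p}v$,

$$\langle Jz-y,v\rangle=\frac1d\sum_i\big(\sigma_i-\tfrac12\big)w_i.$$

Choose $M$ with $M^{1-p}=\rho$. The terms with $|w_i|>M$ contribute at most $\rho/2$. Hoeffding's inequality for the remaining terms allows us to take $\omega=\exp(-d\rho^2/(2M^2))$. By Lemma 3.2, accuracy $\delta/5$ requires at least

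$$\frac\delta6\exp\Big(\frac{d\rho^2}{2M^2}\Big)-1$$

queries.

**Example 4.2.** The conditions of Theorem 3.1 do not force $E$ to be isomorphic to a Hilbert space. Let $p=2$, and let $E$ be the $\ell_2$-sum of the spaces $\ell_{r_k}^{d_k}$, where $r_k=2+1/k$ and $d_k=k^k$. Both $E$ and $E^*$ are uniformly convex [22].

In the $k$th block, the ratio of the two sides of the parallelogram law lies between $2^{2/r_k-1}$ and $2^{1-2/r_k}$ [23], and these bounds tend to $1$. A weakly null sequence tends to zero in norm on any finite set of blocks. Hence (3.2) holds. On the other hand, the Banach–Mazur distance from the $k$th block to Euclidean space is

$$d_k^{1/2-1/r_k}=k^{k/(4k+2)}\to\infty.$$

## 5. Conclusion

Whether a variational inequality can be solved together with a right Bregman fixed point constraint depends on the geometry of the space. Among infinite-dimensional uniformly convex and uniformly smooth spaces, uniform bounds on the number of evaluations exist exactly when $p=2$ and the asymptotic parallelogram law holds. Among separable Lebesgue spaces, convergent algorithms exist exactly when the duality mapping is weakly sequentially continuous.

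Algorithms 3.1 and 3.2 establish existence and are not intended for computation. We do not know whether the three extra dimensions in Theorem 3.2 can be omitted for every separable space.

## References

[1] G.M. Korpelevich, An extragradient method for finding saddle points and for other problems, Èkon. Mat. Metody 12 (1976), 747-756.

[2] M. Fukushima, A relaxed projection method for variational inequalities, Math. Program. 35 (1986), 58-70.

[3] Y. Censor, A. Gibali, S. Reich, The subgradient extragradient method for solving variational inequalities in Hilbert space, J. Optim. Theory Appl. 148 (2011), 318-335.

[4] S. He, T. Wu, A. Gibali, Q.-L. Dong, Totally relaxed, self-adaptive algorithm for solving variational inequalities over the intersection of sub-level sets, Optimization 67 (2018), 1487-1504.

[5] O.K. Oyewole, S. Reich, A totally relaxed self-adaptive algorithm for solving variational inequality and fixed point problems in Banach spaces, Appl. Set-Valued Anal. Optim. 4 (2022), 349-366.

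[6] V. Martín-Márquez, S. Reich, S. Sabach, Right Bregman nonexpansive operators in Banach spaces, Nonlinear Anal. 75 (2012), 5448-5465.

[7] K. Aoyama, F. Kohsaka, W. Takahashi, Three generalizations of firmly nonexpansive mappings: their relations and continuity properties, J. Nonlinear Convex Anal. 10 (2009), 131-147.

[8] S. Reich, S. Sabach, Two strong convergence theorems for Bregman strongly nonexpansive operators in reflexive Banach spaces, Nonlinear Anal. 73 (2010), 122-135.

[9] V. Martín-Márquez, S. Reich, S. Sabach, Bregman strongly nonexpansive operators in reflexive Banach spaces, J. Math. Anal. Appl. 400 (2013), 597-614.

[10] S. Amari, Information geometry of the EM and em algorithms for neural networks, Neural Networks 8 (1995), 1379-1408.

[11] H.H. Bauschke, P.L. Combettes, D. Noll, Joint minimization with alternating Bregman proximity operators, Pac. J. Optim. 2 (2006), 401-424.

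[12] S. Dey, A. Gibali, S. Reich, A unified Bregman projection framework for solving multi-split multiple-set implicit convex feasibility problems, arXiv:2611.28431, 2026.

[13] A.S. Nemirovsky, D.B. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, New York, 1983.

[14] A. Brieden, P. Gritzmann, R. Kannan, V. Klee, L. Lovász, M. Simonovits, Deterministic and randomized polynomial-time approximation of radii, Mathematika 48 (2001), 63-105.

[15] J.E. Jayne, C.A. Rogers, Borel selectors for upper semi-continuous set-valued maps, Acta Math. 155 (1985), 41-79.

[16] W. Hurewicz, Relativ perfekte Teile von Punktmengen und Mengen (A), Fund. Math. 12 (1928), 78-109.

[17] I. Cioranescu, Geometry of Banach Spaces, Duality Mappings and Nonlinear Problems, Kluwer, Dordrecht, 1990.

[18] H.-K. Xu, Inequalities in Banach spaces with applications, Nonlinear Anal. 16 (1991), 1127-1138.

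[19] R.E. Bruck, On the convex approximation property and the asymptotic behavior of nonlinear contractions in Banach spaces, Israel J. Math. 38 (1981), 304-314.

[20] T.-C. Lim, H.-K. Xu, Fixed point theorems for asymptotically nonexpansive mappings, Nonlinear Anal. 22 (1994), 1345-1355.

[21] Z. Opial, Weak convergence of the sequence of successive approximations for nonexpansive mappings, Bull. Amer. Math. Soc. 73 (1967), 591-597.

[22] M.M. Day, Some more uniformly convex spaces, Bull. Amer. Math. Soc. 47 (1941), 504-507.

[23] J.A. Clarkson, The von Neumann–Jordan constant for the Lebesgue spaces, Ann. of Math. 38 (1937), 114-115.
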